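# A CURSE OF DIMENSIONALITY FOR THE LONGSTAFF–SCHWARTZ ALGORITHM AND ITS REMOVAL BY REGRESSION ON PAST STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Longstaff–Schwartz algorithm prices Bermudan options with bounded Lipschitz payoffs at a cost polynomial in the number $d$ of risk factors. The models are diffusions with identity diffusion matrix and a smooth, sparse drift whose bounds do not depend on $d$.

For regression on the current state the answer is no. For every basis of at most $e^{cd}$ functions, fixed before the model and the payoff, some such problem has approximation error and limiting price error bounded away from zero. In one explicit problem, every polynomial exercise rule of degree at most $d^{1/2-\eta}$ loses almost a quarter of the option value, however it is fitted.

For regression on past states the answer is yes, although the process is Markov. At fixed accuracy and with fixed exercise dates, polynomials of bounded degree in a bounded number of lagged states suffice, and so do polynomially many paths. In discrete time, with additive Gaussian noise, this holds for arbitrary Lipschitz dynamics.

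*Mathematics Subject Classification.* Primary 91G60, 60G40; Secondary 41A63, 65C05, 62G08.

*Key words and phrases.* Optimal stopping, American options, Monte Carlo methods, curse of dimensionality, weighted polynomial approximation, Wick products.

## 1. Introduction

### 1.1. Regression Methods in High Dimension

Simulation is used for options with early exercise because trees and grids cannot handle many risk factors. The algorithms of Longstaff and Schwartz [19] and of Tsitsiklis and Van Roy [22] replace the grid by a regression on basis functions of the current state. Convergence was studied by Clément, Lamberton and Protter [10] and by Egloff and Min-Oo [12], and sharper estimates followed in [11, 25]. For a fixed number of exercise dates, these estimates control the sample error through the number of basis functions. Whether the curse of dimensionality has been avoided is therefore a question about the approximation error.

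Egloff and Min-Oo bound this error by weighted polynomial approximation. For $K$ polynomials and a continuation value with $k$ derivatives, their rate is $K^{-k/(2d)}$ [12, Corollary 4.6]. They point out that smoothness has to compensate for dimension, and they take uniformly elliptic diffusions as their main example.

There is good reason to expect a better rate. Under the standard Gaussian law, in every dimension, a 1-Lipschitz function lies within $(m+1)^{-1/2}$ in $L_2$ of a polynomial of degree $m$. At fixed accuracy, $d^{O(1)}$ basis functions then suffice. Bizeul and Klartag [7] developed the statistical consequences of such estimates, and Bizeul [6] extended the Gaussian rate to all strongly log-concave laws. The law of a diffusion with Lipschitz drift and constant volatility is a Lipschitz image of a Gaussian measure. It has the same dimension-free concentration, and one might expect the same approximation property.

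Other results bear on the question without deciding it. The lower bounds of Glasserman and Yu [13] concern the sample error for one asset. Gonon [14] proves polynomial size bounds for neural networks when the dynamics and payoff have suitable network approximations. Chen and Goldberg [9] avoid the curse by nested simulation, which requires restarting the process. Regression on the driving noise [18] and on path signatures [5] has been proposed for path-dependent and non-Markov problems.

### 1.2. Approach and Main Results

We work with the class $\mathcal D(L)$ of diffusions $dX=b(s,X)\,ds+dW$ in which each coordinate interacts with at most $L$ coordinates and the drift has two derivatives bounded by $L$. We prove three results for this class.

1. **Polynomial exercise rules can fail for every sample size** (Theorem 4.1). An explicit option is worth about $0.8$, and its continuation value has dimension-free bounds on all derivatives. Yet every polynomial rule of degree at most $d^{1/2-\eta}$ earns at most about $0.6$. The same holds for all sums of functions of that many coordinates.

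2. **No other basis of the current state repairs this** (Theorem 4.2). A single problem defeats any given linear space of dimension $e^{cd}$ after almost any permutation of the coordinates. This concerns the approximation error and the limit of infinitely many paths. Its payoff is not claimed to be efficiently computable.

3. **Past states repair it** (Theorems 5.1 and 6.2). With polynomials in a bounded number of lagged states, the unmodified algorithm reaches any fixed accuracy from $d^{O(1)}$ paths. It needs neither the drift nor the driving noise. For autoregressions with additive Gaussian noise, Lipschitz dynamics suffice and sparsity is not required.

By the Markov property, past states carry no further information about the continuation value. They can nevertheless reduce the size of the basis from exponential to polynomial. The exponents we obtain are very large, so the third result is a statement about tractability and gives no practical choice of basis.

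For the lower bounds we construct a diffusion that records parities of certain signs and then almost forgets the signs. One sign remains a Lipschitz function of the state, up to a small error. Reflection symmetries of the law hide it from functions of low order. For the upper bound we recover the driving noise approximately from the path. The recovery error can have length of order $\sqrt d$, and Wick products prevent it from accumulating over the coordinates.

Several ingredients are borrowed. Error correction by repeated majorities goes back to von Neumann [24]. Tree processes and codes have been used to defeat low-degree polynomials by Koehler and Mossel [17] and Holmgren and Wein [16], and these are the closest precedents for our first construction. Lemma 4.7 is from [2]. The properties of random sparse parities in Lemma 4.9 are standard; compare [15, 21]. Averaging over targets to defeat every linear space is classical [4], and the iterated Poincaré inequality is used as in [1]. To our knowledge, both the resulting lower bounds for elliptic diffusions with dimension-free coefficients and the approximation theorem for lagged states are new.

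Sections 2 and 3 describe the models and the algorithm. Section 4 contains the lower bounds and Section 5 the approximation theorem. Section 6 adds the sample error and shows that, for gradient drifts, the curse does not occur at short maturities. Section 7 lists open problems.

### 1.3. Remark on Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and for the cardinality of a set. The $L_p$ norm of a random variable is $\|\cdot\|_p$, and a function of the state is identified with the corresponding random variable. Degree always means total degree. The centered normal density of variance $\nu$ is $\gamma_\nu$. Constants never depend on $d$.

## 2. Review of Optimal Stopping and the Models

### 2.1. The Stopping Problem

Let $X$ be a Markov process in $\mathbb R^d$ with $X_0=0$ and natural filtration $(\mathcal F_s)$. The exercise dates are $t=0,\dots,T$, and the discounted payoffs are $f_t(X_t)$. The continuation values, or $q$-functions, satisfy $q_T=f_T$ and
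$$q_t(X_t)=\mathbb E\big[\max(f_{t+1},q_{t+1})(X_{t+1})\mid\mathcal F_t\big].$$
The price is $v_0=\max(f_0,q_0)(0)$. The *value* of a stopping rule $\tau$ is $\mathbb E f_\tau(X_\tau)$.

**Assumption 2.1.** *Each $f_t:\mathbb R^d\to[0,1]$ is 1-Lipschitz.*

### 2.2. Two Classes of Models

Let $L\ge1$ be an integer. The class $\mathcal D(L)$ consists of the diffusions
$$dX_s=b(s,X_s)\,ds+dW_s$$
in any dimension, where $b$ is measurable in $s$, is $C^2$ in $x$, and satisfies two conditions.

- Each $b_i$ depends on a fixed set of at most $L$ coordinates, and each coordinate belongs to at most $L$ of these sets.
- The quantities $|b_i(s,0)|$, $|\partial_jb_i|$ and $|\partial_j\partial_lb_i|$ are at most $L$.

By the Schur test, $b(s,\cdot)$ is $L^2$-Lipschitz.

The class $\mathcal A(L)$ consists of the autoregressions
$$X_{t+1}=F_t(X_t)+G_{t+1},$$
where the $G_t$ are independent standard Gaussian vectors and the $F_t$ are arbitrary $L$-Lipschitz maps.

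In both classes $q_t$ is $e^{L^2T}$-Lipschitz. To see this, drive two initial states by the same noise and use the same stopping time for both.

## 3. The Algorithm

### 3.1. Approximation Architectures

An architecture is a sequence of finite-dimensional linear spaces $\mathcal H_t$ of functions of the path up to time $t$. We assume that they contain the constants, and we discard elements that are not square integrable in the model at hand. The architecture is *Markov* if $\mathcal H_t$ consists of functions of $X_t$.

A function on $\mathbb R^d$ has *order at most $m$* if it is a finite sum of Borel functions of at most $m$ coordinates each. Polynomials of degree $m$ have this property, also after arbitrary transformations of the individual coordinates. So do sums of regression trees of depth $m$ with coordinate splits.

The *lagged architecture* $\mathcal P_t(m,J)$ consists of the polynomials of degree at most $m$ in the states $X_{j/J}$, $1\le j\le tJ$. Its dimension is at most $(1+dTJ)^m$.

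### 3.2. The Algorithm of Longstaff and Schwartz

Given functions $h_t\in\mathcal H_t$, define the cash flows
$$y_T=f_T(X_T),\qquad y_t=f_t(X_t)1_{\{h_t\le f_t\}}+y_{t+1}1_{\{h_t>f_t\}}.$$
Let $P_n$ be the empirical measure of $n$ independent paths. Working backwards, the algorithm takes for $\hat h_t$ a measurably chosen minimizer of $P_n(h-y_{t+1})^2$ over $\mathcal H_t$, where $y_{t+1}$ is formed from the functions already chosen. The same paths serve at all dates. The resulting rule stops at the first $t$ with $\hat h_t\le f_t$, or at $T$. Its value is always evaluated on a new path.

For $T=2$ and a Markov architecture with $\mathcal H_1=\mathcal H$, the function $\hat h_1$ converges almost surely to the orthogonal projection $q_{\mathcal H}$ of $q_1$ onto $\mathcal H$. We call the rule based on $q_{\mathcal H}$ the *limit rule*.

## 4. Approximation Error of Markov Architectures

### 4.1. The Lower Bounds

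Throughout this section $T=2$ and $0<\eta<1/10$. We say that a problem *$\eta$-defeats* $\mathcal H$ if
$$v_0\ge\tfrac45-\eta,\qquad \|q_1-q_{\mathcal H}\|_2\ge\tfrac12-\eta,$$
and the limit rule has value at most $\frac35+\eta$. Note that the constant $1/2$ already approximates $q_1$ within $1/2$.

**Theorem 4.1.** *For each $\eta$ there is an $L$ such that, for all large $d$, there is an explicit problem in $\mathcal D(L)$ that satisfies Assumption 2.1 and has the following properties.*

1. *The drift is a $C^\infty$ gradient field. The payoffs are piecewise linear and can be evaluated in $O(d)$ operations. Moreover, $|\nabla^jq_1|\le\sqrt{j!}$ everywhere, for all $j$.*
2. *The problem $\eta$-defeats every Markov architecture consisting of functions of order at most $d^{1-\eta}$.*
3. *For every $h$ of order at most $d^{1/2-\eta}$, the rule with exercise region $\{h\le f_1\}$ at date 1 has value at most $\frac35+\eta$.*

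The last assertion applies to every sample size and every fitting procedure, including direct optimization of the rule.

**Theorem 4.2.** *For each $\eta$ there are $L$ and $c>0$ such that, for all large $d$, some problem in $\mathcal D(L)$ satisfies Assumption 2.1 and has the following property. Let $\mathcal H$ be any linear space of Borel functions on $\mathbb R^d$ that contains the constants and has dimension at most $e^{cd}$. For all but a fraction $e^{-cd}$ of the permutations of the coordinates, the permuted problem $\eta$-defeats $\mathcal H$.*

### 4.2. An Option on a Hidden Sign

Put $\delta=\eta/10$. Both proofs use the payoffs
$$f_0=0,\qquad f_1=\tfrac35,\qquad f_2=\tfrac12(1+g),\tag{4.1}$$
where $g:\mathbb R^d\to[-1,1]$ is 1-Lipschitz.

**Lemma 4.3.** *Let $\xi$ be an $\mathcal F_1$-measurable uniform sign with $\|g(X_2)-\xi\|_2\le\delta$.*

*(a) A rule that continues at date 1 when $X_1\in B$ has value at most $\frac35+\delta+\frac12|\mathbb E\,\xi1_B(X_1)|$.*

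*(b) If $|\mathbb E\,\xi h(X_1)|\le\delta\|h\|_2$ for all $h\in\mathcal H$, then the problem $\eta$-defeats $\mathcal H$.*

*Proof.* Conditioning on $\mathcal F_1$ gives $\|q_1-(1+\xi)/2\|_2\le\delta/2$. This implies (a). It also gives
$$v_0=\mathbb E\max(\tfrac35,q_1)\ge\tfrac45-\tfrac\delta2.$$
Under the hypothesis of (b), the projection of $\xi$ onto $\mathcal H$ has norm at most $\delta$. Hence $\|q_{\mathcal H}-\frac12\|_2\le\delta$ and $\|q_1-q_{\mathcal H}\|_2\ge\frac12-2\delta$. By Chebyshev's inequality, the limit rule continues at date 1 with probability at most $100\delta^2\le\eta$. □

### 4.3. A Diffusion That Records Parities

A *code of degree $\Delta$* consists of a finite set $\mathcal V$ of nodes, a finite set $\mathcal C$ of checks, and a nonempty set $S_e\subset\mathcal V$ for each check $e$. We require that $|S_e|\le\Delta$ and that each node lies in at most $\Delta$ of these sets. For $\sigma\in\{\pm1\}^{\mathcal V}$ put $\sigma^e=\prod_{u\in S_e}\sigma_u$.

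The state $x=(z,y)$ has a coordinate $z_u$ for each node and a coordinate $y_e$ for each check. We allow any number of further *idle* $y$-coordinates. The vector $\sigma y$ is obtained by multiplying each $y_e$ by $\sigma^e$ and leaving the idle coordinates unchanged.

Fix $p\in(0,1)$ and make the following choices, in which $B$ is a scalar Brownian motion.

- Choose $a>0$, an interval $I=[s_0,\frac12]$ with $0<s_0<\frac12$, and $A>0$ such that
$$\mathbb P\big(\min_I|B|\le2a\big)\le p,\qquad \mathbb P\big(\max_{[0,3]}|B|>A\big)\le p.$$
- Choose odd smooth functions $\psi$ and $\varphi$, bounded together with all their derivatives. We require $|\psi|\le1$, $\psi=0$ on $[0,a]$ and $\psi=1$ on $[2a,\infty)$. We also require $|\varphi'|\le1$ and $\varphi(y)=y$ for $|y|\le2A+1$.
- Choose a smooth $\alpha\ge0$ supported in $I$ with $\int\alpha=A+1$, and a smooth $\beta\ge0$ supported in $[\frac12,\frac34]$.

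Let $X=(Z,Y)$ be the diffusion on $[0,3]$ with drift $-\nabla U$, where
$$U(s,z,y)=-\alpha(s)\sum_{e\in\mathcal C}\varphi(y_e)\prod_{u\in S_e}\psi(z_u)+\tfrac12\beta(s)|z|^2.\tag{4.2}$$
Each drift coordinate is bounded on $[0,\frac12]$. Hence
$$|X^i_{1/2}-W^i_{1/2}|\le C_0\tag{4.3}$$
for all $i$, with $C_0$ independent of $\beta$. We now take $\beta$ so large that $\rho=\exp(-\int\beta)$ satisfies $2\rho(1+C_0)\le p$. The model belongs to $\mathcal D(L)$, with $L$ depending only on $\Delta$ and $p$.

Put $\xi_u=\operatorname{sign}Z_u(\frac12)$. Call a node *faulty* if $\min_I|W^u|\le2a$, and a check *faulty* if $\max_{[0,3]}|W^e|>A$. These events are independent, and each has probability at most $p$.

**Lemma 4.4.** *If neither $e$ nor any node of $S_e$ is faulty, then $\xi^eY_e(s)\ge1$ for all $s\in[\frac12,3]$.*

*Proof.* On $[0,\frac12]$, the drift of $Z_u$ is $\alpha\psi'(Z_u)$ times a bounded process. If $u$ is not faulty, then $\alpha\psi'(W^u)=0$. Gronwall's inequality gives $Z_u=W^u$ on $[0,\frac12]$, so $\psi(Z_u)=\xi_u$ on $I$.

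If $e$ is not faulty, then $|Y_e|\le2A+1$, so $\varphi'(Y_e)=1$. Therefore $Y_e(s)=W^e_s+(A+1)\xi^e$ for $s\ge\frac12$. □

The quadratic part of $U$ erases most of the signs. Conditionally on $\mathcal F_{1/2}$, the coordinates of $X_1$ are independent and normal. The coordinate $Z_u(1)$ has mean $m_u=\rho Z_u(\frac12)$ and a fixed variance $\nu\in[\frac14,\frac12]$.

Enlarge the probability space by independent uniform variables $\zeta_u$ on $[0,1]$. Call $u$ *hidden* if
$$\zeta_u\,\gamma_\nu(Z_u(1)-m_u)\le\gamma_\nu(Z_u(1)+m_u),$$
and *exposed* otherwise. Let $\mathsf H$ be the set of hidden nodes.

**Lemma 4.5.** *Each $\xi_u$ is a uniform sign, and the following hold.*

*(a) For $B\subset\mathcal V$, all nodes of $B$ are exposed with probability at most $p^{|B|}$.*

*(b) Let $H\subset\mathcal V$, and let $\sigma_u=1$ for $u\notin H$. On the event $\{\mathsf H=H\}$, the triples $(\xi,Z(1),Y(1))$ and $(\sigma\xi,Z(1),\sigma Y(1))$ have the same law.*

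*Proof.* The potential is invariant under the orthogonal map $(z,y)\mapsto(\sigma z,\sigma y)$, for every $\sigma$. So is the law of $X_{1/2}$, which has a density. In particular, $\xi_u$ is uniform.

Given $\mathcal F_{1/2}$, the density of $Z_u(1)$ on the event that $u$ is hidden is
$$\min\{\gamma_\nu(\cdot-m_u),\gamma_\nu(\cdot+m_u)\}.\tag{4.4}$$
This is even in $m_u$. Applying the above map to $X_{1/2}$, with $\sigma$ as in (b), therefore leaves the conditional law of $Z(1)$ on $\{\mathsf H=H\}$ unchanged. It replaces $\xi$ by $\sigma\xi$, and the conditional law of $Y(1)$ by that of $\sigma Y(1)$. This proves (b).

By (4.4) and (4.3), the conditional probability that $u$ is exposed is at most
$$2|m_u|\le2\rho\big(|W^u_{1/2}|+C_0\big).$$
The exposures are conditionally independent. The upper bounds are independent and have expectation at most $p$. This proves (a). □

### 4.4. Architectures of Low Order

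Consider a rooted tree of depth $\ell$ with root $o$. Each internal node has $3k$ children, divided into three groups of size $k\ge3$. An internal node owns three checks, each consisting of the node itself and one group of its children. A leaf owns one check, consisting of the leaf alone. This is a code of degree $k+1$ with
$$|\mathcal V|+|\mathcal C|\le4(3k)^\ell.$$

Given a set $F$ of nodes, call a node *$F$-bad* if it lies in $F$ or has at least two $F$-bad children. Otherwise call it *$F$-good*.

**Lemma 4.6.** *Suppose that $\mathbb P(B\subset F)\le\pi^{|B|}$ for all $B$, where $18k^2\pi\le1$. Then the root is $F$-bad with probability at most $2\pi$.*

*Proof.* A *witness* for $u$ is either $\{u\}$ or the union of witnesses for two distinct children of $u$. A bad node has a witness contained in $F$. Let $w_j$ be the sum of $\pi^{|B|}$ over the witnesses for a node of height $j$. Then
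$$w_0=\pi,\qquad w_{j+1}\le\pi+\binom{3k}2w_j^2.$$
By induction, $w_j\le2\pi$. □

**Lemma 4.7** (Aspnes, Beigel, Furst and Rudich [2])**.** *Let $Q$ be a polynomial of degree at most $m$ on $\{\pm1\}^r$, and let $\chi(\omega)=\omega_1\cdots\omega_r$. Then*
$$\Big|2^{-r}\sum_\omega\chi(\omega)1_{\{Q(\omega)>0\}}\Big|\le\frac{m+1}{2\sqrt r}.$$

*Proof.* We may assume that $m<r$ and, after subtracting a small constant, that $Q$ has no zeros. Let $B=\{\chi Q<0\}$.

Suppose that $|B|<\sum_{j<(r-m)/2}\binom rj$. Then some nonzero multilinear polynomial $R$ of degree less than $(r-m)/2$ vanishes on $B$, so $\sum\chi QR^2>0$. This is impossible because $QR^2$ has degree less than $r$.

Consequently, the mean of $\chi\operatorname{sign}Q$ is at most
$$2^{-r}\sum_{|j-r/2|\le m/2}\binom rj\le\frac{m+1}{\sqrt r}.$$
Apply the same argument to $-Q$. □

*Proof of Theorem 4.1.* Choose $k$ with $\log(k-1)/\log(3k)>1-\eta$, and put
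$$p=\min\{\delta^2/32,\ 1/(72k^2)\}.$$
Let $\ell$ be maximal with $4(3k)^\ell\le d$. Use the diffusion (4.2) for the tree, and add idle coordinates to reach dimension $d$. The number $r=(k-1)^\ell$ exceeds $d^{1-\eta}$ for large $d$.

*Step 1: the payoff.* Define the associative operation
$$x\boxplus x'=\operatorname{sign}(xx')\min(|x|,|x'|).$$
For a leaf $u$ with check $e$, put $R_u(y)=y_e$. For an internal node $u$, let $R_u(y)$ be the median of the three numbers
$$y_e\boxplus R_{w_1}(y)\boxplus\cdots\boxplus R_{w_k}(y),\tag{4.5}$$
where $e$ runs over the checks owned by $u$ and $S_e=\{u,w_1,\dots,w_k\}$.

Let $g$ be $R_o$ clipped to $[-1,1]$. Both $\boxplus$ and the median are piecewise linear and 1-Lipschitz for the maximum norm, and hence so is $g$. Its evaluation takes $O(d)$ operations.

The drift vanishes after time 1, so $q_1(x)=\mathbb Ef_2(x+G)$ for a standard Gaussian vector $G$. Parseval's identity for the Hermite expansion of $f_2(x+\cdot)$ gives $\sum_j|\nabla^jq_1(x)|^2/j!\le1$. This proves assertion 1.

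*Step 2: the payoff recovers the sign of the root.* Let $F$ consist of the nodes that are faulty or own a faulty check. We claim that
$$\xi_uR_u(Y(s))\ge1\qquad\text{for all }s\in[\tfrac12,3]$$
whenever $u$ is $F$-good.

For a leaf this is Lemma 4.4. A good internal node has two groups consisting of good children. By Lemma 4.4 and induction, the corresponding two numbers (4.5) have sign $\xi_u$ and modulus at least 1. The median then has the same property.

Lemma 4.6 with $\pi=4p$ shows that, with probability at least $1-8p$,
$$g(X_s)=\xi_o\qquad\text{for all }s\in[\tfrac12,3].\tag{4.6}$$
In particular, $\|g(X_2)-\xi_o\|_2\le\delta$.

*Step 3: reflection symmetries.* Let $\mathcal G$ be the event that the root is good with respect to the set of exposed nodes. Lemmas 4.5(a) and 4.6 give $\mathbb P(\mathcal G^c)\le2p$.

Fix a value $H$ of $\mathsf H$ for which $\mathcal G$ holds. We label some of the good nodes by words, giving the root the empty word. If an internal node has label $c$, choose $k-1$ good children in each of its groups. Within each group, give them the labels $c1,\dots,c(k-1)$. All labelled nodes are hidden.

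There are $r$ words of length $\ell$. For such a word $c$, let $\sigma(c)$ flip exactly the nodes whose labels are prefixes of $c$. In particular, it flips the root. Every check owned by an internal node contains either zero or two flipped nodes. Thus $y\mapsto\sigma(c)y$ changes only the coordinates owned by leaves with label $c$. These sets of coordinates are disjoint for different $c$.

For $\omega\in\{\pm1\}^r$, let $x^\omega$ be obtained from $x$ by multiplying the $c$-th set of coordinates by $\omega_c$. Apply Lemma 4.5(b) to the products of the $\sigma(c)$ and average. For every integrable $\Phi(X_1)$ this gives
$$\mathbb E\big[\xi_o\Phi(X_1);\mathsf H=H\big]
=\mathbb E\Big[\xi_o\,2^{-r}\sum_\omega\chi(\omega)\Phi(X_1^\omega);\mathsf H=H\Big].\tag{4.7}$$

*Step 4: conclusion.* If $h$ has order at most $m$, then $\omega\mapsto h(x^\omega)$ is a polynomial of degree at most $m$. For $m<r$ and square integrable $h$, the inner sum in (4.7) vanishes when $\Phi=h$. Summing over $H$, we obtain
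$$|\mathbb E\,\xi_oh(X_1)|\le\sqrt{2p}\,\|h\|_2.$$
Lemma 4.3(b) gives assertion 2.

With $\Phi=1_{\{h>3/5\}}$, equation (4.7) and Lemma 4.7 give
$$|\mathbb E\,\xi_o\Phi(X_1)|\le2p+\frac{m+1}{2\sqrt r}.$$
For $m\le d^{1/2-\eta}$ the last term tends to zero. Lemma 4.3(a) gives assertion 3. □

*Remark 4.8.* The example does not depend on an exotic payoff, and adding the payoff to the basis is no general remedy. Adjoin a coordinate $x_0$ with drift $-\lambda g(X_s)$ on $[1,2]$ and zero drift before. At every date use the ordinary put $(1-\frac25e^{\kappa x_0})^+$.

Take $\kappa$ small and then $\lambda\kappa$ large, independently of $d$. By (4.6), the payoffs at dates 1 and 2 are close in $L_2$ to $\frac35$ and $(1+\xi_o)/2$. The put has order one, so the same proof gives assertions 2 and 3. The new drift has a dimension-free Lipschitz constant, but it is no longer sparse or smooth.

### 4.5. General Linear Architectures

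To obtain an exponential bound we replace the tree by a random code. For $D\subset\mathcal C$, let $\partial D$ be the set of nodes lying in an odd number of the sets $S_e$, $e\in D$.

**Lemma 4.9.** *For $0<\vartheta<\frac12$ there are $\Delta$ and $c_0>0$ such that, for all large $N$, some code of degree $\Delta$ with $N$ nodes and $|S_e|\le5$ has the following properties.*

*(a) $|\partial D|>|D|$ whenever $1\le|D|\le c_0N$.*

*(b) If $\sigma$ and $\sigma'$ differ on at least $\vartheta N$ nodes, then $\sigma^e\ne(\sigma')^e$ for at least $2N$ checks.*

*Proof.* Put $C=\lceil8/\vartheta\rceil$. Draw $CN$ independent 5-tuples of independent uniform nodes. Let $S_e$ be the set of nodes occurring an odd number of times in tuple $e$. It is nonempty.

If $|D|=j$ and $|\partial D|\le j$, then the $5j$ draws contain at most $3j$ distinct nodes. Hence at least $2j$ draws repeat an earlier one. The probability that this happens for some $D$ of size $j$ is at most
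$$\binom{CN}j2^{5j}\Big(\frac{5j}N\Big)^{2j}\le\Big(\frac{2400\,Cj}N\Big)^j.$$
With $c_0=1/(24000\,C)$, property (a) fails with probability at most $1/9$.

A fixed set of density $x\ge\vartheta$ meets $S_e$ in an odd number of nodes with probability $(1-(1-2x)^5)/2\ge\vartheta$. By Chernoff's inequality, every such set has at least $\vartheta CN/2$ odd intersections, except with probability $2^Ne^{-N}$.

Finally, take $\Delta\ge400\,C/\vartheta$ and delete each tuple that meets at least $\Delta$ others. A tuple meets at most $25C$ others on average, so it is deleted with probability at most $\vartheta/16$. With probability at least $3/4$, at most $\vartheta CN/4$ tuples are deleted. When all three events occur, the remaining code has degree $\Delta$ and satisfies (a) and (b). □

*Proof of Theorem 4.2.* Apply Lemma 4.9 with $\vartheta=\delta^2/8$. Choose $p$ such that
$$6\Delta p\le\vartheta,\qquad 3\Delta^5p\le\delta^2/4.$$
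Use the diffusion (4.2) with $N=\lfloor d/\Lambda\rfloor$ nodes, adding idle coordinates to reach dimension $d$. The large constant $\Lambda$ will be chosen last. Note that $|\mathcal C|\le\Delta N$.

*Step 1: the payoff.* Let $\hat\xi(y)$ be the first sign vector, in a fixed ordering, that minimizes the number of checks with $\hat\xi^e\ne\operatorname{sign}y_e$.

By Lemma 4.4, the expected number of checks with $\xi^e\ne\operatorname{sign}Y_e(3)$ is at most $6p\Delta N$. This number is therefore less than $N$ with probability at least $1-\vartheta$. On that event, Lemma 4.9(b) shows that $\hat\xi(Y(3))$ and $\xi$ differ on fewer than $\vartheta N$ nodes. Hence some node $o$ satisfies
$$\mathbb P\big(\hat\xi_o(Y(3))\ne\xi_o\big)\le2\vartheta.$$

Put $g(z,y)=\mathbb E\,\hat\xi_o(y+G)$, with $G$ standard Gaussian. This function is 1-Lipschitz. Since $g(X_2)=\mathbb E[\hat\xi_o(Y(3))\mid\mathcal F_2]$, we have $\|g(X_2)-\xi_o\|_2\le\delta$.

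*Step 2: orthogonality.* Let $\mathcal G$ be the event that $o$ is hidden and that no $D$ with $|D|\le c_0N$ satisfies $\partial D\cap\mathsf H=\{o\}$.

Call two checks adjacent if they share a node. If such a $D$ exists, then the connected component of $D$ containing its checks through $o$ has the same property. We may therefore take $D$ connected. There are at most $\Delta^{4j+1}$ connected sets of $j$ checks containing a check through $o$. By Lemma 4.9(a), each requires at least $j$ specified nodes to be exposed. Thus
$$\mathbb P(\mathcal G^c)\le p+\Delta\sum_{j\ge1}(\Delta^4p)^j\le\delta^2/4.$$

Fix a value $H$ of $\mathsf H$ for which $\mathcal G$ holds, and a set $D$ of at most $c_0N$ checks. Over $\mathbb F_2$, the indicator of $o$ is not in the span of the indicators of the sets $S_e\cap H$, $e\in D$. Hence some $\sigma$, equal to 1 outside $H$, has $\sigma_o=-1$ and $\sigma^e=1$ for all $e\in D$. Lemma 4.5(b) gives
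$$\mathbb E\big[\xi_o1_{\mathcal G}\,\Phi(Z(1),Y_D(1))\big]=0\tag{4.8}$$
for all bounded $\Phi$.

*Step 3: comparison with a product measure.* Let $\mu$ be the law of $X_1$, and let $\Gamma=\gamma_\nu^{\otimes N}\otimes\gamma_1^{\otimes(d-N)}$. We claim that
$$\mu\ge C_1^{-N}\Gamma,\qquad\int\Big(\frac{d\mu}{d\Gamma}\Big)^2d\Gamma\le C_1^N,\tag{4.9}$$
with $C_1$ independent of $\Lambda$.

For the first inequality, restrict to the event that $|W^u|\le a$ on $I$ for every node. On this event the drift vanishes on $[0,\frac12]$. The vector $Y(1)$ is then standard Gaussian and independent of $Z(1)$. The restricted density of $Z(1)$ is a product of factors
$$\mathbb E\big[\gamma_\nu(z_u-\rho B_{1/2});\max_I|B|\le a\big]\ge e^{-a^2/(2\nu)}\,\mathbb P\big(\max_I|B|\le a\big)\,\gamma_\nu(z_u).$$
Here we used the symmetry of $B$ and the inequality $\cosh\ge1$.

For the second inequality, the idle coordinates contribute a factor 1. If $|x'|\le C_0$ and $\frac14\le v\le\frac12$, then $\gamma_v(x-x')\le C\gamma_{5v/4}(x)$. Apply this to the conditional density of the other coordinates given $\mathcal F_{1/2}$, using (4.3), and integrate over the independent variables $W^i_{1/2}$. The resulting density is at most
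$$\prod_uC\gamma_{5\nu/4+\rho^2/2}(z_u)\ \prod_eC\gamma_{9/8}(y_e).$$
Since $\rho\le\frac12$, each variance is less than twice its counterpart in $\Gamma$. There are at most $(1+\Delta)N$ factors, and (4.9) follows.

*Step 4: averaging over permutations.* Define $w\in L_2(\Gamma)$ by
$$\int\Phi w\,d\Gamma=\mathbb E[\xi_o1_{\mathcal G}\Phi(X_1)].$$
Then $|w|\le d\mu/d\Gamma$, and $w$ does not depend on the idle coordinates.

Every $\phi\in L_2(\Gamma)$ has an orthogonal Hoeffding decomposition $\phi=\sum_D\phi_D$ over sets of $y$-coordinates. Here $\phi_D$ depends only on $(z,y_D)$ and has mean zero in each coordinate of $D$. By (4.8), $w_D=0$ unless $D\subset\mathcal C$ and $|D|>c_0N$.

Let $\theta$ be a uniform permutation of the $y$-coordinates, and let $w_\theta$ and $\mu_\theta$ belong to the permuted problem. The measure $\Gamma$ is unchanged. By the Cauchy–Schwarz inequality,
$$\mathbb E_\theta\langle\phi,w_\theta\rangle_\Gamma^2
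\le C_1^N\sum_{|D|>c_0N}\mathbb P_\theta(D\subset\theta\mathcal C)\,\|\phi_D\|_\Gamma^2
\le C_1^N\Big(\frac\Delta{\Lambda-1}\Big)^{c_0N}\|\phi\|_\Gamma^2.$$
Choose $\Lambda>\Delta+1$ so large that $C_1^2(\Delta/(\Lambda-1))^{c_0}\le e^{-3}$.

Suppose that $\dim\mathcal H\le e^N$, and let $\Pi$ be the projection in $L_2(\Gamma)$ onto $\mathcal H\cap L_2(\Gamma)$. Summing over an orthonormal basis gives
$$\mathbb E_\theta\,C_1^N\|\Pi w_\theta\|_\Gamma^2\le e^{-2N}.$$
For large $N$ it follows that $C_1^N\|\Pi w_\theta\|_\Gamma^2\le\delta^2/4$, except with probability $e^{-N}$.

Fix such a $\theta$, and let $h\in\mathcal H\cap L_2(\mu_\theta)$. By (4.9), $\|h\|_\Gamma\le C_1^{N/2}\|h\|_{\mu_\theta}$. In the permuted problem, therefore,
$$|\mathbb E\,\xi_oh(X_1)|\le\|\Pi w_\theta\|_\Gamma\|h\|_\Gamma+\mathbb P(\mathcal G^c)^{1/2}\|h\|_{\mu_\theta}\le\delta\|h\|_{\mu_\theta}.$$
Lemma 4.3(b) shows that this problem $\eta$-defeats $\mathcal H$.

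The estimate also holds for every permuted copy of $\mathcal H$. Averaging over these copies extends it to a uniform permutation of all $d$ coordinates. Take $c=1/(2\Lambda)$. □

## 5. Approximation Error of Lagged Architectures

**Theorem 5.1.** *For all $L$, $T$ and $\varepsilon>0$ there are integers $m$ and $J$ with the following property. For every model in $\mathcal D(L)$, in any dimension, every date $t\le T$ and every 1-Lipschitz function $g$,*
$$\inf_{h\in\mathcal P_t(m,J)}\|g(X_t)-h\|_2\le\varepsilon.$$
*The same holds for $\mathcal A(L)$, with $J=1$.*

### 5.1. Wick Products

Let $Y$ be a random vector with all moments. Its Wick products are defined by the formal expansion
$$\frac{e^{\theta\cdot Y}}{\mathbb Ee^{\theta\cdot Y}}=\sum_{j\ge0}\frac1{j!}\big\langle\theta^{\otimes j},{:}Y^{\otimes j}{:}\big\rangle;$$
see [3]. The following properties can be read off from this formula.

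The product ${:}Y_1\cdots Y_j{:}$ is a polynomial of degree $j$ in its arguments. It is multilinear, and it has mean zero for $j\ge1$. Its partial derivative in one argument is the Wick product of the others. Wick products factor over independent families, and for a standard Gaussian vector they are the Hermite polynomials.

Let $D$ be the gradient with respect to the driving noise, that is, the Malliavin derivative in the diffusion case. All variables below and their gradients have all moments. We use the Gaussian Poincaré inequality [20]
$$\|\Phi-\mathbb E\Phi\|_q\le C_p\,\big\||D\Phi|\big\|_q,\qquad2\le q\le p,\tag{5.1}$$
where $C_p\ge1$ depends only on $p$.

Call a random vector $Y=(Y_\alpha)$ *$(\kappa,p)$-regular* if there are random variables $\zeta_\alpha$ with $\|\zeta_\alpha\|_p\le\kappa$ such that, almost surely,
$$\Big|\sum_\alpha v_\alpha DY_\alpha\Big|^2\le\sum_\alpha\zeta_\alpha^2v_\alpha^2\qquad\text{for all }v.$$
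A $\kappa$-Lipschitz function of the noise is $(\kappa,p)$-regular for every $p$.

**Lemma 5.2.** *Let $Y^a$ be $(\kappa_a,p)$-regular for $a=1,\dots,j$, where $p\ge2j$. For a deterministic tensor $\Theta$, put $\Phi=\langle\Theta,{:}Y^1\otimes\cdots\otimes Y^j{:}\rangle$. Then*
$$\|\Phi\|_{p/j}\le C_p\big\||D\Phi|\big\|_{p/j}\le j!\,C_p^j\,\kappa_1\cdots\kappa_j\,|\Theta|.$$

*Proof.* The first inequality is (5.1). For the second, write
$$D\Phi=\sum_a\sum_\alpha v^a_\alpha\,DY^a_\alpha.$$
Here $v^a_\alpha$ pairs the slice of $\Theta$ whose $a$-th index is $\alpha$ with the Wick product of the other $j-1$ vectors. Regularity, Minkowski's inequality and Hölder's inequality give
$$\big\||D\Phi|\big\|_{p/j}\le\sum_a\kappa_a\Big(\sum_\alpha\|v^a_\alpha\|_{p/(j-1)}^2\Big)^{1/2}.$$
For $j=1$ the $v_\alpha$ are constants. The squared norms of the slices add up to $|\Theta|^2$, so the claim follows by induction. □

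### 5.2. Diffusions

*Proof of Theorem 5.1 for $\mathcal D(L)$.*

*Step 1: a polynomial in the noise.* Divide $[0,t]$ into intervals $I$ of length $1/J_0$. Let $G=(G_{i,I})$ be the standard Gaussian vector of the increments of $W$ over these intervals, multiplied by $\sqrt{J_0}$.

The map $W\mapsto g(X_t)$ is $e^{L^2T}$-Lipschitz for the supremum norm. Given $G$, the remaining noise consists of Brownian bridges. Their Cameron–Martin paths $u$ vanish on the grid and so satisfy $\sup|u|\le J_0^{-1/2}\|\dot u\|_{L_2}$. The Gaussian Poincaré inequality gives
$$\|g(X_t)-\mathbb E[g(X_t)\mid G]\|_2\le e^{L^2T}J_0^{-1/2}.$$

The conditional expectation is $\sqrt T e^{L^2T}$-Lipschitz in $G$. Truncating its Hermite expansion at degree $k$ costs at most $e^{L^2T}\sqrt{T/k}$. We can therefore fix $J_0$ and $k$, depending only on $L,T,\varepsilon$, such that
$$\Big\|g(X_t)-\sum_{j=0}^k\langle\Theta_j,{:}G^{\otimes j}{:}\rangle\Big\|_2\le\frac\varepsilon2,
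\qquad|\Theta_j|\le\sqrt Te^{L^2T}\quad(j\ge1).\tag{5.2}$$
Put $p=2k$. From now on, constants may depend on $L,T,J_0,k$.

*Step 2: coordinatewise estimates.* Let $A_{il}=1$ if $l$ belongs to the set of coordinates on which $b_i$ depends, and $A_{il}=0$ otherwise. The matrix $M=\exp(TLA)$ has row and column sums at most $e^{L^2T}$. Gronwall's inequality gives
$$\max_{s\le T}|X^i_s|\le\sum_lM_{il}\big(\max_{s\le T}|W^l_s|+LT\big),\qquad|D^l_uX^i_s|\le M_{il},$$
where $D^l_u$ is the derivative with respect to $W^l$ at time $u$.

The first estimate bounds every exponential moment of $|X_s^i|$, uniformly in $i$, $s$ and the model. It also gives $\|X^i_s-X^i_{s'}\|_p\le C|s-s'|^{1/2}$. The second estimate and the linearized equation give
$$\|D^l_\cdot X^i_s-D^l_\cdot X^i_{s'}\|_{L_2[0,T]}\le C|s-s'|^{1/2}(\mathrm{Id}+AM)_{il}.\tag{5.3}$$

*Step 3: a polynomial drift.* Regard $b_i(s,\cdot)$ as a function of its at most $L$ variables $x_{(i)}$. Take a fixed Schwartz kernel of integral one whose Fourier transform is supported in the unit ball, and rescale it to width $\tau$. Convolution with this kernel changes $\nabla b_i$ by at most $C\tau$.

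By Bernstein's inequality, the $j$-th directional derivatives of the smoothed gradient are bounded by $C\tau^{-j}$. Let $\tilde b_i(s,\cdot)$ be the Taylor polynomial of degree $m_0$ at zero of the smoothed function. Since $x^j/j!\le2^{-j}e^{2x}$ for $x\ge0$,
$$|\nabla b_i-\nabla\tilde b_i|(s,x)\le C\tau+C2^{-m_0}e^{2|x_{(i)}|/\tau}.$$

Let $J$ be a multiple of $J_0$, write $s'=\lfloor Js\rfloor/J$, and put
$$\omega_i(s)=|\nabla b_i(s,X_s)-\nabla\tilde b_i(s,X_{s'})|+J^{-1/2}.$$
Choose first $\tau$ small and then $m_0$ and $J$ large. By Step 2, this makes $\sup_{i,s}\|\omega_i(s)\|_p$ as small as we wish, uniformly over $\mathcal D(L)$.

*Step 4: recovering the noise.* With $X^i(I)$ denoting the increment over $I$, define
$$\tilde G_{i,I}=\sqrt{J_0}\Big(X^i(I)-\int_I\tilde b_i(s,X_{s'})\,ds\Big).$$
Each $\tilde G_{i,I}$ lies in $\mathcal P_t(m_0,J)$. The error $R=\tilde G-G$ is
$$R_{i,I}=\sqrt{J_0}\int_I\big(b_i(s,X_s)-\tilde b_i(s,X_{s'})\big)\,ds.$$
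The derivative $D^l$ of the integrand equals
$$\big(\nabla b_i(s,X_s)-\nabla\tilde b_i(s,X_{s'})\big)\cdot D^lX_{s'}+\nabla b_i(s,X_s)\cdot\big(D^lX_s-D^lX_{s'}\big).$$
Step 2 and (5.3) therefore give
$$\|D^lR_{i,I}\|_{L_2[0,T]}\le C\,B_{il}\int_I\omega_i(s)\,ds,\qquad B=A(M+\mathrm{Id}+AM).$$
The matrix $B$ has bounded row and column sums, and there are at most $TJ_0$ intervals. By the Schur test,
$$\Big|\sum_{i,I}v_{i,I}DR_{i,I}\Big|^2\le C\sum_{i,I}v_{i,I}^2\Big(\int_I\omega_i\Big)^2.$$
Thus $R$ is $(\kappa,p)$-regular, and by Step 3 we may prescribe any $\kappa\in(0,1)$.

The vector $G$ is $(1,p)$-regular. Expand ${:}(G+R)^{\otimes j}{:}$ by multilinearity and apply Lemma 5.2 to each term containing $R$. For $1\le j\le k$ this yields
$$\big\|\langle\Theta_j,{:}\tilde G^{\otimes j}{:}-{:}G^{\otimes j}{:}\rangle\big\|_2\le2^jj!\,C_p^j\,\kappa\,|\Theta_j|.$$
For small $\kappa$ these errors add up to at most $\varepsilon/2$. The polynomial $\sum_j\langle\Theta_j,{:}\tilde G^{\otimes j}{:}\rangle$ lies in $\mathcal P_t(km_0,J)$, and (5.2) completes the proof. □

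*Remark 5.3.* Conditioning (5.2) on $X_t$ produces a Markov basis of polynomial size that depends on the model. The quantifiers in Theorem 4.2 therefore cannot be reversed.

### 5.3. Autoregressions

Here a coordinate of $F_t$ may depend on all $d$ variables, so Step 3 is not available. We use a double induction instead.

*Proof of Theorem 5.1 for $\mathcal A(L)$.* Put $\mathbf X_t=(X_1,\dots,X_t)$ and $\|\Phi\|_{1,2}^2=\mathbb E|\Phi|^2+\mathbb E|D\Phi|^2$. Both $\mathbf X_t$ and $F_t(X_t)$ are Lipschitz functions of $(G_1,\dots,G_t)$, with constants depending only on $L$ and $t$. We prove the following statement by induction on $t$.

*For every $\varepsilon>0$ there is an $m=m(L,t,\varepsilon)$ such that each function $\Phi$ of $(G_1,\dots,G_t)$ with $\|\Phi\|_{1,2}<\infty$ is within $\varepsilon\|\Phi\|_{1,2}$, in $L_2$, of a polynomial*
$$\sum_{j\le m}\langle\Theta_j,{:}\mathbf X_t^{\otimes j}{:}\rangle\qquad\text{with}\qquad\sum_j|\Theta_j|^2\le m^2\|\Phi\|_{1,2}^2.\tag{5.4}$$

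This is trivial for $t=0$. Assume it for $t$. It then holds for tensor-valued functions, by applying it to each entry and summing squares.

Write $G=G_{t+1}$. Consider first $\langle a,{:}G^{\otimes k}{:}\rangle$, where $a$ is a tensor-valued function of $(G_1,\dots,G_t)$ with $\|a\|_{1,2}\le1$. We show by induction on $k$ that it can be approximated to any accuracy by a Wick polynomial in $\mathbf X_{t+1}$. The degree and coefficient norm will depend only on $L,t,k$ and the accuracy.

The case $k=0$ is the assumption. For $k\ge1$, approximate $a$ within $\varepsilon'$ by a polynomial $\tilde a$ of the form (5.4). Replacing $a$ by $\tilde a$ costs at most $\sqrt{k!}\,\varepsilon'$. With the coefficients of $\tilde a$, define
$$Q=\sum_j\big\langle\Theta_j,{:}\mathbf X_t^{\otimes j}\otimes X_{t+1}^{\otimes k}{:}\big\rangle.$$
Substitute $X_{t+1}=F_t(X_t)+G$. Multilinearity and the independence of $G$ give
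$$Q=\langle\tilde a,{:}G^{\otimes k}{:}\rangle+\sum_{i<k}\langle a_i,{:}G^{\otimes i}{:}\rangle.$$
Each $a_i$ is a Wick polynomial in $(\mathbf X_t,F_t(X_t))$. Lemma 5.2, applied to each entry, bounds $\|a_i\|_{1,2}$ in terms of $L,t,k,\varepsilon'$. By the induction on $k$, the last sum can be approximated to any accuracy. Subtracting this approximation from $Q$ proves the case $k$.

A general function $\Phi$ of $(G_1,\dots,G_{t+1})$ has a Hermite expansion $\sum_k\langle a_k,{:}G^{\otimes k}{:}\rangle$ in its last argument. The symmetric coefficients satisfy $\|a_k\|_{1,2}\le\|\Phi\|_{1,2}$, and the terms beyond degree $k$ have total $L_2$ norm at most $k^{-1/2}\|\Phi\|_{1,2}$. Truncating and approximating each remaining term completes the induction on $t$.

Finally, apply the statement to $\Phi=g(X_t)-\mathbb Eg(X_t)$, whose norm is bounded in terms of $L$ and $t$. □

## 6. Sample Error and Complexity

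### 6.1. The Number of Paths

Estimates of the following kind are known, with better rates in $n$ [11, 25]. We include a short proof of the form we need.

**Proposition 6.1.** *Suppose that the payoffs take values in $[0,1]$, that $\dim\mathcal H_t\le K$, and that $q_t(X_t)$ is within $\varepsilon$ of $\mathcal H_t$ in $L_2$ for every $t<T$. The value $\hat v$ of the Longstaff–Schwartz rule satisfies*
$$0\le v_0-\mathbb E\hat v\le3^T\varepsilon+C_T(K/n)^{1/4}.$$

*Proof.* Let $\bar h_t$ be $\hat h_t$ clipped to $[-1,2]$. This does not change the rule. Let $p_t$ be the projection of $q_t$ onto $\mathcal H_t$. With the sample held fixed, let $P$ denote expectation over a new path, and put $c_t=P(y_{t+1}\mid\mathcal F_t)$.

Since $P_n(\bar h_t-y_{t+1})^2\le P_n(p_t-y_{t+1})^2$,
$$P(\bar h_t-c_t)^2\le P(p_t-c_t)^2+(P-P_n)(\bar h_t-y_{t+1})^2+(P_n-P)(p_t-y_{t+1})^2.\tag{6.1}$$

The clipped functions have pseudo-dimension at most $K$. The possible cash flows have pseudo-dimension at most $C_TK$, by [12, Proposition 6.2] applied to the history process. Consequently, the classes
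$$\{(\bar h-y)^2\}\quad\text{and}\quad\{y^2-2p_ty\}$$
have uniform $L_2$ covering numbers at most $(C/u)^{C_TK}$ at radius $u$, relative to the envelopes $4$ and $1+2|p_t|$.

We have $\|p_t\|_2\le1$, and $(P_n-P)p_t^2$ has mean zero. The entropy integral bound [23, Theorem 2.14.1] therefore shows that the last two terms of (6.1) have total expectation at most $C_T\sqrt{K/n}$.

A wrong decision at date $t$ implies $|f_t-q_t|\le|\bar h_t-q_t|$. Hence
$$0\le\max(f_t,q_t)-P(y_t\mid\mathcal F_t)\le|\bar h_t-q_t|+(q_t-c_t).\tag{6.2}$$
Let $e_t$ be the $L_2$ norm of $\bar h_t-q_t$ over both the sample and the new path. Iterating (6.2) bounds the same norm of $q_t-c_t$ by $\sum_{t<s<T}e_s$. It also bounds the expected loss by $\sum_{s<T}e_s$. From (6.1),
$$e_t\le\varepsilon+C_T(K/n)^{1/4}+2\sum_{t<s<T}e_s.$$
Backward induction finishes the proof. □

**Theorem 6.2.** *For all $L$, $T$ and $\varepsilon>0$ there are $m$, $J$ and $C$ with the following property. For every model in $\mathcal D(L)$ and all payoffs satisfying Assumption 2.1, the Longstaff–Schwartz algorithm with architecture $\mathcal P_t(m,J)$ and $n\ge Cd^m$ paths satisfies*
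$$v_0-\mathbb E\hat v\le\varepsilon.$$
*The same holds for $\mathcal A(L)$, with $J=1$.*

*Proof.* The $q$-functions are $e^{L^2T}$-Lipschitz. Apply Theorem 5.1 with accuracy $\frac12\,3^{-T}e^{-L^2T}\varepsilon$. Then apply Proposition 6.1 with $K=(1+dTJ)^m$. □

Given the sampled states and payoffs, the algorithm solves $T$ least squares problems of polynomial size. Its arithmetic cost is therefore polynomial in $d$. This applies in particular to all the problems in Theorems 4.1 and 4.2.

### 6.2. Short Maturities

For gradient drifts, past states are needed only after the nonlinearity has had time to act. We deduce this from Bizeul's theorem [6, Theorem 1.1]. It implies that, if a law has a log-concave density with respect to $N(0,v\,\mathrm{Id})$, then every 1-Lipschitz function is within $\sqrt{v/(m+1)}$ in $L_2$ of a polynomial of degree $m$.

**Proposition 6.3.** *Let $b=-\nabla U$ with $U$ smooth, and put $V=\frac12|\nabla U|^2-\frac12\Delta U-\partial_sU$. Suppose that the spatial Hessians satisfy*
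$$\|\nabla^2U\|_{\mathrm{op}}\le\lambda,\qquad\|\nabla^2V\|_{\mathrm{op}}\le\lambda^2,\qquad\lambda T\le\tfrac12.$$
*Then the conclusion of Theorem 6.2 holds for polynomials in $X_t$ alone, with constants depending only on $T$ and $\varepsilon$.*

*Proof.* By Girsanov's theorem and Itô's formula, the law of the path on $[0,t]$ has density proportional to
$$\exp\Big(-U(t,\omega_t)-\int_0^tV(s,\omega_s)\,ds\Big)$$
with respect to Wiener measure.

On the Cameron–Martin space, the quadratic form $Q(\omega)=\lambda|\omega_t|^2+\lambda^2\int_0^t|\omega_s|^2ds$ is at most $\frac58\int_0^t|\dot\omega_s|^2ds$. Reweighting Wiener measure by $e^{Q/2}$ therefore gives a Gaussian measure under which $\omega_t$ has covariance $v\,\mathrm{Id}$ with $v\le8t/3$.

The path law has a log-concave density with respect to this measure. By the Prékopa theorem [8], the law of $X_t$ has a log-concave density with respect to $N(0,v\,\mathrm{Id})$. The $q$-functions are $e^{1/2}$-Lipschitz. Bizeul's theorem and Proposition 6.1 now apply. □

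For the potential (4.2), both Hessians are bounded independently of $d$. Indeed, on $[0,\frac12]$ the functions $U$ and $V$ are sums of local terms with bounded derivatives and bounded overlap, and afterwards they are quadratic. Thus, among gradient models with these Hessian bounds, polynomial regression on the current state has polynomial complexity when $\lambda T\le\frac12$. It can require exponentially many basis functions once $\lambda T$ exceeds an absolute constant.

## 7. Outlook

Theorem 5.1 covers arbitrary Lipschitz dynamics in discrete time, but only sparse $C^2$ drifts in continuous time. The induction of Section 5.3 deteriorates with the number of steps and does not pass to the limit. We do not know whether lagged polynomials suffice for every Lipschitz drift, and we have not treated state-dependent volatility. We also do not know whether Proposition 6.3 extends to drifts that are not gradients.

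The dependence of $m$ and $J$ on the accuracy remains open. The Gaussian case suggests a degree of order $\varepsilon^{-2}$, far below what our proof gives.

Finally, the function $g$ in Theorem 4.1 is a ReLU network of size $O(d)$ and depth $O(\log d)$. By (4.6), its sign defines a nearly optimal exercise rule. Nonlinear Markov architectures can therefore represent what the linear ones miss. Whether they can be trained efficiently throughout $\mathcal D(L)$ without using past states is a separate question.
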